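# The Minimax Regret of Every Open Multi-agent Multi-armed Bandit, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent multi-armed bandits in open systems with an arbitrary schedule of arrivals, departures and communication, including ledgers that delay, censor or fork. The schedule induces a partial order on the $n$ pulls, in which $u$ precedes $v$ if the outcome of $u$ can reach $v$. For every such order and every number of arms $K$, we show that the minimax group regret against oblivious adversarial rewards is, up to a factor polylogarithmic in $n$,
$$\max\Big\{\max_{k\ge1}A_k/\sqrt k,\ \max_{k\ge K}W_k\sqrt{K/k}\Big\}.$$
Here $A_k$ is the largest size of a set of pulls with no chain longer than $k$, and $W_k$ is the largest size of a set in which each pull hears from fewer than $k$ members. A characterization was known under full information, but under bandit feedback it leaves a gap of order $\sqrt K$. The formula is invariant, up to a constant, under reversing the flow of information, so leaving without reporting costs as much as joining without fetching. We also determine the rate for stochastic rewards, which is attained without knowing the schedule. Our adversarial policy is given the schedule, and we prove that a policy that sees only its own past must lose a factor of order $n^{1/6}$.

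## 1 INTRODUCTION

In a multi-armed bandit (MAB), a learner repeatedly chooses one of $K$ arms and observes the reward of that arm alone (Auer et al., 2002). In the cooperative multi-agent version (MA-MAB), many learners share observations to reduce their total regret. Rewards are either stochastic or chosen by an adversary. In both cases, the purpose of cooperation is to divide the cost of exploring $K$ arms.

Most of this theory fixes the set of agents. In an open system, agents join and leave. Nakamura et al. (2023) treat adversarial rewards under restrictions on entry and exit. Xu and Klabjan (2026), motivated by permissionless blockchains, treat stochastic rewards with Poisson arrivals and departures. In their model all active agents communicate in every round, and a newcomer fetches the state of the system. They seek bounds that reflect the agent dynamics, and propose other dynamics as future work.

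A permissionless system rarely has such complete communication. An agent may contact the ledger only on entry and exit. Its record may be censored, or the ledger may fork. The population size then says little about regret. What matters is which pulls can learn from which others.

Under full information, Gatmiry and Schneider (2024) determined the optimal regret for every transitive pattern of this kind, by distributing the losses among chains. Running a bandit algorithm on each chain costs an extra factor of order $\sqrt K$. This factor is necessary for some patterns and avoidable for others, and it is the entire potential benefit of sharing exploration. We therefore ask:

*Given any pattern of arrivals, departures and communication, how much exploration can be shared, and what is the optimal regret?*

### 1.1 Main Contributions

We formulate open MA-MAB, with or without a ledger, as a bandit problem on a partial order, and answer the question up to logarithmic factors.

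On the methodological side, we replace the copying of state by a conservative handover, in which successors split the state of a predecessor among themselves. We show that every order admits a handover that loses little state and mixes observations as fast as the order allows. We then develop policies that imitate exponential weights on the inherited state using only bandit feedback.

On the analytical side, we prove matching upper and lower bounds for every order and every $K$, with no additive term and no restriction on the horizon (Theorems 1 and 3). This is the main result. We give its stochastic counterpart (Theorem 2), show that adversarial rewards require knowledge beyond an agent's own past (Theorem 4), and derive the optimal regret of a permissionless ledger with arbitrary lifetimes and censorship (Corollary 6).

## 2 PROBLEM FORMULATION

### 2.1 Open Multi-agent Multi-armed Bandit

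There are $K\ge2$ arms. A schedule specifies which agents are active in each round and who may send messages to whom. A *pull* is a pair consisting of a round and an agent active in it. Agents remember and forward what they know.

We write $u\prec v$ if the outcome of pull $u$ can reach pull $v$ before $v$ is made. This is the causal order of Lamport (1978). An *open system* is thus a finite partial order $P$ on $n$ pulls, and every finite partial order arises from some schedule. A *chain* is a totally ordered subset.

Pull $v$ selects an arm $a_v$ using the arms, rewards and random seeds of the pulls $u\prec v$. It receives $r_v(a_v)$. The vectors $r_v\in[0,1]^K$ are fixed in advance and may differ between agents. The group regret is
$$\max_{a}\sum_{v\in P}r_v(a)-\mathbb E\sum_{v\in P}r_v(a_v).$$
Let $R^*(P,K)$ be its minimax value when the policy is given $P$. Our lower bounds also allow shared randomness.

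In the stochastic setting the vectors $r_v$ are i.i.d., and $R^*_{\rm sto}(P,K)$ denotes the minimax pseudo-regret.

A policy is *local* if it uses one rule on all systems, and that rule sees only the past of the pull, as an unlabeled order with its records. It may know $K$ and an upper bound on the number of pulls.

**Complexity measures.** For each integer $k\ge1$, define:

- $A_k$, the largest size of a subset with no chain of $k+1$ pulls;
- $W_k$, the largest size of a subset $S$ in which every pull has fewer than $k$ predecessors *in $S$*;
- $U_k$, the number of pulls with fewer than $k$ predecessors *in $P$*.

Set
$$\Gamma=\max\Big\{\max_{k\ge1}\frac{A_k}{\sqrt k},\ \max_{k\ge K}W_k\sqrt{\frac Kk}\Big\},\qquad \Gamma_{\rm sto}=\max_{k\ge K}U_k\sqrt{\frac Kk}.$$
The notation $\tilde\Theta$ hides powers of $\log n$. All constants are absolute.

### 2.2 Permissionless Blockchain Bandit

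With a ledger, information passes between agents through records that one posts and another reads. Malicious parties may delay or censor records, isolate newcomers, or show different forks to different agents. Any such attack, fixed in advance, produces an order $P$. Records are assumed to be authentic, so we do not treat agents who fabricate rewards.

A policy designed for $P$ can ignore additional information. It therefore suffices to give the policy the deliveries that are guaranteed.

## 3 METHODOLOGY

Let $\ell=\lceil\log_2n\rceil$, $B=20\ell$ and $\Lambda=C_0\ell^3$, where $C_0$ is a large constant. We assume that $n$ exceeds a large constant and that $K<n$. Otherwise the upper bounds hold for any policy. All random seeds below are independent.

### 3.1 Common Components

**Segments.** Repeatedly remove a longest chain from $P$. The removed chains with lengths in $[2^i,2^{i+1})$ form a *part*. There are at most $\ell+1$ parts, and each runs separately.

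Fix a part with $m$ chains and put $d=\lceil\Gamma/m\rceil$. Cut each chain into *segments* of $d$ consecutive pulls. The fewer than $d$ pulls left over on each chain play arbitrarily. For segments $X,Y$, write $Y<X$ if every pull of $Y$ precedes every pull of $X$.

**Handover.** Lemma 2 constructs a nonnegative matrix $H(X,Y)$, supported on pairs $Y<X$, with all row and column sums at most one. Given gain vectors $g_v$, write $g_X=\sum_{v\in X}g_v$. Define entry and exit values by
$$L_X=\sum_YH(X,Y)L^+_Y,\qquad L^+_X=L_X+g_X.\tag{1}$$
Thus $L_X=\sum_YG(X,Y)g_Y$, where $G=\sum_{s\ge1}H^s$.

For a prior $\nu$ on a set of options and a rate $\eta$, let
$$F(L)=\frac1\eta\log\sum_a\nu(a)e^{\eta L(a)},\qquad p(L)(a)\propto\nu(a)e^{\eta L(a)}.$$

**Sampler.** The policies must draw from $p(L)$ while observing few of the terms of $L$. The sampler works with vectors
$$L^b(a)=c(a)+\sum_{u\in J_b}y^b_u(a),\qquad b=0,\dots,B,$$
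where $c$ is known and $y^b_u(a)\ge0$. The term $y_u^b(a)$ is revealed when an indicator $\chi^b_u(a)$, of known mean $q_u(a)$, equals one. Terms with coefficient zero are omitted. Put
$$\hat z_b(a)=\nu(a)e^{\eta c(a)}\prod_{u\in J_b}\Big(1+\frac{\chi^b_u(a)}{q_u(a)}\big(e^{\eta y_u^b(a)}-1\big)\Big),$$
and let $\hat Z_b=\sum_a\hat z_b(a)$ and $t_b=\min\{1,\hat Z_b/(2\hat Z_0)\}$. The output is the distribution
$$\hat p=\sum_{b=1}^B\Big(\prod_{j=1}^{b-1}(1-t_j)\Big)t_b\frac{\hat z_b}{\hat Z_b}+\Big(\prod_{j=1}^B(1-t_j)\Big)\nu.\tag{2}$$

### 3.2 Long Segments ($d\ge K$)

**Experts.** Let $\kappa=\lceil\log_2K\rceil$. We build layers of experts indexed by $x\in\{0,1\}^\kappa$. Each expert recommends an arm at every pull. The experts of layer $0$ are constant and include every arm.

Above layer $0$ come $\ell$ groups of $\kappa$ layers each. All layers run simultaneously. A layer in group $i$ has parameters
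$$\theta=\frac{2^{i-\ell}}{4\ell},\qquad \eta=\frac{\theta}{\Lambda d},\qquad \nu=(1-\theta,\theta).$$
Suppose layer $t$ is the $j$-th of its group. Expert $(t,x)$ has two parents in layer $t-1$. Parent $0$ has index $x$, and parent $1$ has index $x$ with bit $j$ flipped.

**Arm selection.** For each layer $t$, pull $v$ draws a coin that is on with probability $\theta$, a uniform index $x^t_v$, and a fair bit $s^t_v$. The first layer $t$ whose coin is on *owns* the pull. The pull then follows parent $s_v^t$ of expert $(t,x_v^t)$. An unowned pull follows a fixed expert of the last layer.

**Update.** Let $f^t_v$ indicate that no coin of a layer below $t$ is on at $v$. Expert $(t,x)$ uses the two-dimensional gains
$$g_v(s)=f^t_v\,\mathbf 1\{s^t_v=s\}\,\bar g_v(s),\qquad s\in\{0,1\},$$
where $\bar g_v(s)$ is the reward of the arm recommended by its parent $s$ at $v$.

The whole vector $g_v$ is revealed whenever the coin of layer $t$ is on and $x^t_v=x$. Using auxiliary randomness, represent the indicator of this event as the maximum of $B+1$ i.i.d. indicators $\chi_v^b$. Their mean satisfies $q\ge\theta/(2K(B+1))$.

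At a pull $v\in X$, the expert runs the sampler with every $L^b$ equal to
$$L_v=L_X+\sum_{u\in X,\,u\prec v}g_u.$$
It draws a parent from $\hat p$ and repeats that parent's recommendation.

### 3.3 Short Segments ($d<K$)

**Tiers.** Let $\rho=10\ell$, and let $I$ be the least integer with $\rho^I\ge n$. Tier $i\in\{0,\dots,I\}$ has parameter $\theta_i=\rho^{i-I}$. For $i\ge1$ it uses the rate $\eta_i=\theta_{i-1}/(\Lambda d)$ and the uniform prior on arms. Set $\eta_0=0$.

For each tier, a pull draws a coin that is on with probability $\theta_i$, a uniform color in $\{0,\dots,B\}$, and a uniform role, *probe* or *duel*. The first tier whose coin is on owns the pull. Define $f^i_v$ as above and let $\pi_i=\mathbb Ef_v^i\ge1/2$. Tier $i$ owns a pull with probability $\pi_i\theta_i$, and these probabilities sum to one.

**Arm selection.** Tier $i$ holds one distribution $\hat p^i_X$ throughout segment $X$, and $\hat p^0_X$ is uniform. A probe plays a fresh draw from $\hat p^i_X$.

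For duels, the first pull of $X$ draws arms $a,a'$ independently from $\hat p_X^i$. A duel at $v$ plays $a$ with probability $\frac12+12\eta_i\Sigma_v$, and otherwise plays $a'$. Here $\Sigma_v$ is the sum, over the earlier duels $u$ of this tier in $X$, of
$$\pm\frac{r_u(a_u)}{(\pi_i\theta_i/2)\cdot(\text{probability of the side played})},$$
with sign $+$ for side $a$ and $-$ for side $a'$. By induction $|\Sigma_v|\le16d/\theta_i$, and both sides have probability at least $1/4$.

**Update.** Tier $i\ge1$ has active sets $\mathcal A_X^i$ and reset values $Q_X^i$. In tier $1$ all arms are active. For $i\ge2$,
$$\mathcal A^i_X=\Big\{a\in\mathcal A^{i-1}_X:\hat p_X^{i-1}(a)\ge\frac1{100K}\Big\},\qquad Q^i_X=\frac{\log(K\max_a\hat z_0(a))-1}{\eta_{i-1}},$$
where $\hat z_0$ comes from the sampler of tier $i-1$ at $X$. The values of tier $i$ are
$$L^i_X=\sum_YH(X,Y)L^{i,+}_Y,\qquad L^{i,+}_X(a)=\begin{cases}L^i_X(a)+r_X(a),&a\in\mathcal A_X^i,\\ Q^i_X,&a\notin\mathcal A^i_X.\end{cases}\tag{3}$$
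Define $L^{i,b}$ by the same recursion, with the same active sets and resets, but with $r_u$ replaced by
$$g^b_u=\frac{B+1}{\pi_{i-1}}\,f_u^{i-1}\,\mathbf 1\{u\text{ has color }b\text{ in tier }i-1\}\,r_u.$$
The distribution $\hat p_X^i$ is the output of the sampler on $L^{i,0}_X,\dots,L^{i,B}_X$. The set $J_b$ consists of the pulls of color $b$ in segments below $X$. The indicator $\chi_u^b(a)$ equals one if, in tier $i-1$, the coin of $u$ is on, its role is probe and its draw is $a$. In that case $g^b_u(a)$ is either observed or known to be zero.

By induction, $\hat p^i_X$ depends only on seeds of tiers below $i$ at segments below $X$.

### 3.4 Stochastic Rewards

Pull $v$ starts from the arms in $\bigcap_{u\prec v}\mathcal A_u$, or from all arms if it has no predecessor. If it has $n_v\ge K\ell$ predecessors, it computes for these arms
$$\hat\mu_v(a)=\frac1{n_v}\sum_{u\prec v}|\mathcal A_u|\,\mathbf 1\{a_u=a\}\,r_u(a).$$
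It discards those more than $2C_0\sqrt{K\ell/n_v}$ below the largest estimate. The remaining arms form $\mathcal A_v$. The pull plays uniformly from $\mathcal A_v$, or arbitrarily if this set is empty.

## 4 REGRET UPPER BOUNDS

All proofs are in Appendix C.

### 4.1 Adversarial Rewards

**Theorem 1.** *For every open system with $n\ge2$ pulls, every $K\ge2$ and all rewards, the policy of Sections 3.1–3.3 has regret $O(\Gamma\log^9n)$.*

**Remark (Interpretation).** Up to logarithms, the first term of $\Gamma$ is the full-information regret. The second term is the maximum of $\Gamma_{\rm sto}$ over all subsets of $P$ with the induced order. Thus an open adversarial bandit is only as hard as its full-information version or its hardest stochastic subsystem. The two difficulties add, and never multiply.

**Remark (Comparison with existing work).** Independent bandit algorithms on chains give $\tilde O(\sqrt K\max_kA_k/\sqrt k)$. Algorithms for delayed bandits (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020) do share exploration, but they use an observation only once it is available to all later pulls. Section 6 gives a natural system on which both bounds are polynomially suboptimal.

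### 4.2 Stochastic Rewards

**Theorem 2.** *For stochastic rewards, the local policy of Section 3.4 has pseudo-regret $O(\Gamma_{\rm sto}\log^{3/2}n)$.*

## 5 REGRET LOWER BOUNDS

### 5.1 With Knowledge of the Schedule

**Theorem 3.** *For every $P$ and $K\ge2$, we have $R^*(P,K)\ge\Gamma/24$ and $R^*_{\rm sto}(P,K)\ge\Gamma_{\rm sto}/24$. Consequently,*
$$R^*(P,K)=\tilde\Theta(\Gamma),\qquad R^*_{\rm sto}(P,K)=\tilde\Theta(\Gamma_{\rm sto}).$$

### 5.2 Without Knowledge of the Schedule

**Theorem 4.** *Let $K=2$. For every large $n$ and every local policy, there are a system with at most $n$ pulls and rewards on which the regret is $\Omega(n^{1/6}\Gamma)$. The system is a chain that forks at most once.*

**Remark.** Theorems 2 and 4 identify a role for consensus. With stochastic rewards, agents need not know whether their ledger has forked. With adversarial rewards, not knowing has a polynomial cost.

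## 6 APPLICATIONS

Let $P^{\rm op}$ be $P$ with all relations reversed. Reversal exchanges arrivals with departures, and fetching with reporting.

**Corollary 5.** $R^*(P^{\rm op},K)=\tilde\Theta(R^*(P,K))$.

This fails for stochastic rewards. A chain of $n/2$ pulls followed by $n/2$ mutually incomparable pulls has stochastic regret $\tilde\Theta(\sqrt{Kn})$, while its reversal has linear regret.

Next consider a ledger with $M$ seats, all occupied for $T$ rounds, where $K\le MT$. Agent $j$ stays for $\tau_j$ rounds and is then replaced. It reads the ledger on entry, posts on exit, and has no other communication. Let $\mathcal C$ be the set of agents whose read or post is blocked, and let $\phi(\tau)=\min\{\tau,\sqrt{K\tau}\}$.

**Corollary 6.** *For all lifetimes and every set $\mathcal C$,*
$$R^*=\tilde\Theta\Big(M\sqrt T+\sqrt{KMT}+\max_t\sum_{j\text{ present at }t}\phi(\tau_j)+\sum_{j\in\mathcal C}\phi(\tau_j)\Big).$$

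Every blocked agent pays the cost of learning alone. Among the other agents, that cost is paid for only one generation, however often the population turns over.

For example, let $\mathcal C=\emptyset$ and let all lifetimes equal $\tau$, with $M=K=\tau=\sqrt T$. The minimax regret is $\tilde\Theta(T)$. The chain bound $M\sqrt{KT}$ and the delay bound $M\sqrt{\tau T}$ both equal $T^{5/4}$.

# Appendix

## A CONCLUSION AND FUTURE WORK

Two sequences of order invariants, $(A_k)$ and $(W_k)$, determine the minimax regret of an open bandit system up to logarithmic factors. We have not optimized the exponent of the logarithm, and messages are unrestricted in size. Theorems 1 and 4 leave open an intermediate model, in which agents know the whole schedule so far but nothing about its future. Adaptive rewards and fabricated records are also outside our results.

## B RELATED WORK

**Open systems.** Xu (2026) extends the model of Xu and Klabjan (2026) to heterogeneous stochastic rewards and general population paths. Both papers assume complete communication among active agents.

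**Learning on orders.** Splitting delayed feedback among independent learners is due to Weinberger and Ordentlich (2002), and was extended by Joulani et al. (2013). Hsieh et al. (2022) use dependency graphs for online convex optimization. The closest work is Gatmiry and Schneider (2024). Our model is the bandit version of their known transitive feedback graphs, and we claim no novelty for the full-information term or for distributing learners along chains. The numbers $A_k$ are those of Greene and Kleitman (1976).

**Cooperation on fixed networks.** Cesa-Bianchi et al. (2016) study adversarial losses common to all agents. Qiu et al. (2026) study agents evaluated on a network-wide average loss, which is a different objective. Theorem 2 adapts cooperative elimination, as analyzed by Barnea et al. (2024), to partial orders.

## C PROOF OF THEORETICAL RESULTS

### C.1 Proof intuition and novelty

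With full information, exponential weights on (1) suffices. The usual bandit analysis pays the variance of the reward estimates at every pull, which produces the factor $\sqrt K$. We avoid this payment by making the *expected* action distribution agree with exponential weights. The estimates then only need to be accurate to within $1/\eta$. Lemma 2 shows that the numbers $W_k$ are the only obstruction to this accuracy.

The samples come from a hierarchy of learners. A learner with regret about $\Gamma/\theta$ is followed on about a fraction $\theta$ of the pulls, and it supplies the samples for a more accurate one. For long segments we compare two experts at a time, which makes the imitation essentially exact. For short segments the distribution must stay frozen within a segment. Duels recover both the loss from freezing and the error of the imitation.

Several ingredients have precedents.

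- The cut argument in Lemma 2 is a capacitated form of Fulkerson's (1956) proof of Dilworth's theorem. Mixing over scales is inspired by Benjamini et al. (1998).
- The sampler is modeled on the Bernoulli races of Dughmi et al. (2017).
- Unequal guarantees against two experts appear in Even-Dar et al. (2008), and raising small weights appears in Herbster and Warmuth (1998).
- Theorem 3 uses the standard constructions of Weinberger and Ordentlich (2002) and Auer et al. (2002). Theorem 4 adapts the argument against strongly adaptive bandits in Daniely et al. (2015).

### C.2 Lemmas

Fix a part, and let $\mathcal X$ be its set of segments.

**Lemma 1.** *We have $\Gamma\le md\le3\Gamma$. The part has at most $2md^2$ pulls, $|\mathcal X|\le2md$, and at most $\Gamma$ pulls are left over.*

*Proof.* Suppose the part has $N$ pulls and chain lengths in $[2^i,2^{i+1})$. Its first chain was a longest remaining chain, so $N\le A_{2^{i+1}}\le\Gamma2^{(i+1)/2}$. Since $m\le N2^{-i}$, we get $m^2\le mN\le2\Gamma^2$. Hence $md\le\Gamma+m\le3\Gamma$ and $N\le2\Gamma^2/m\le2md^2$. At most $m(d-1)\le\Gamma$ pulls are left over. ∎

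**Lemma 2 (Handover).** *There is a nonnegative matrix $H$, supported on pairs $Y<X$ and with row and column sums at most one, such that*
$$D:=|\mathcal X|-\sum_{X,Y}H(X,Y)\le4\ell m,$$
*and, for every $X$,*
$$\max_YG(X,Y)\le\frac{4d}K,\qquad\sum_YG(X,Y)^2\le\frac{4\ell^2d}K.$$

*Proof.* Let $W'_k$ be the analogue of $W_k$ for the order on segments. We first show that
$$W'_k\le2m+W_{kd}/d.\tag{4}$$
Let $\mathcal S$ attain $W'_k$. Call $X\in\mathcal S$ *inner* if $\mathcal S$ contains segments before and after it on its chain, and let $X^-$ and $X^+$ be the nearest ones. All but at most $2m$ members are inner.

Suppose $X,Y$ are inner and some pull of $Y$ precedes some pull of $X$. Then $Y^-<X^+$. The map $Y\mapsto Y^-$ is injective, so each $X$ admits fewer than $k$ such $Y$. Every pull in the union of the inner segments therefore has fewer than $kd$ predecessors in that union. This proves (4).

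Next, fix $x>0$ and let $k=\lceil1/x\rceil$. Form a network with a left and a right copy of $\mathcal X$. Join the source to each left vertex, and each right vertex to the sink, with capacity one. Join left $X$ to right $Y$ with capacity $x$ whenever $Y<X$.

Given a cut, let $\mathcal S$ consist of the segments for which neither unit edge is cut. The capacity of the cut is at least
$$|\mathcal X|-|\mathcal S|+x\,\#\{(X,Y)\in\mathcal S^2:Y<X\}.$$
All but at most $W'_k$ members of $\mathcal S$ have at least $k$ predecessors in $\mathcal S$, and each of these contributes at least one to the last term. By max-flow min-cut, there is a matrix with entries at most $x$, row and column sums at most one, and total mass at least $|\mathcal X|-W'_k$.

Let $H_j$ be this matrix for $x_j=4^{-j}d/K$. If $x_j\ge1$, its missing mass is at most $W'_1\le m$. Otherwise $K\le kd\le2\cdot4^jK$. Then (4) and $W_{kd}\le md\sqrt{kd/K}$ bound the missing mass by $4\cdot2^jm$.

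Let $J=\lceil\log_2d\rceil\le\ell$, redefine $H_J=0$, and put
$$H=\sum_{0\le j<J}2^{-j-1}H_j+2^{-J}H_J.$$
Then $D\le2Jm+2^{-J}|\mathcal X|\le4\ell m$.

Finally, $H^s=\mathbb E[H_{j_1}\cdots H_{j_s}]$ for i.i.d. indices drawn with these weights. Let $j$ be the largest of the $s$ indices. If $j=J$, the product vanishes. Otherwise its entries are at most $x_j$, since every factor has row and column sums at most one. Its rows then have Euclidean norm at most $\sqrt{x_j}$.

The expected number of $s$ for which the largest index equals $j<J$ is at most $\sum_{s\ge1}(1-2^{-j-1})^s\le2^{j+1}$. Therefore
$$\|G(X,\cdot)\|_\infty\le\sum_{j<J}2^{j+1}x_j\le\frac{4d}K,\qquad\|G(X,\cdot)\|_2\le\sum_{j<J}2^{j+1}\sqrt{x_j}\le2\ell\sqrt{\frac dK}.\qquad∎$$

**Lemma 3 (Potential).** *Let $L^+$ solve (1). Suppose that $\tilde L^+_X\ge L^+_X$ coordinatewise for all $X$, and put $\tilde L_X=\sum_YH(X,Y)\tilde L_Y^+$. Then, for every option $a$,*
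$$\sum_X\big(F(\tilde L^+_X)-F(\tilde L_X)\big)\ge\sum_Xg_X(a)-\frac D\eta\log\frac1{\nu(a)}.\tag{5}$$
*Also, for all vectors $L,S$ with $0\le\eta S\le1$,*
$$F(L+S)-F(L)\le\langle p(L),S\rangle+\eta\operatorname{Var}_{p(L)}(S).\tag{6}$$

*Proof.* Let $c_Y=1-\sum_XH(X,Y)\ge0$, so that $\sum_Yc_Y=D$. Since $F$ is convex and $F(0)=0$, we have $F(\tilde L_X)\le\sum_YH(X,Y)F(\tilde L_Y^+)$. The left side of (5) is thus at least
$$\sum_Yc_YF(\tilde L^+_Y)\ge\sum_Yc_YL_Y^+(a)-\frac D\eta\log\frac1{\nu(a)}.$$
Summing (1) over $X$ gives $\sum_Yc_YL_Y^+=\sum_Xg_X$. For (6), center $S$ and use $e^z\le1+z+z^2$ for $z\le1$. ∎

**Lemma 4 (Sampler).** *Suppose there are at most $n$ options and the vectors $\chi_u^b(\cdot)$ are independent over the pairs $(u,b)$ with $u\in J_b$. Suppose that, for all $u,a,b$,*
$$y_u^b(a)\le\sigma q_u(a),\qquad\sum_{u\in J_b}\frac{y_u^b(a)^2}{q_u(a)}\le\sigma^2,\qquad\eta\sigma\le\frac1{800\ell}.$$
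*Suppose also that $\|L^b-L\|_\infty\le1/(10\eta)$ for some vector $L$ and all $b$. Then:*

*(i) With probability at least $1-n^{-6}$, we have $\hat p\ge p(L)/3$, and each $\hat z_0(a)$ is within a factor $e^{1/5}$ of $\nu(a)e^{\eta L(a)}$.*

*(ii) $\mathbb E\hat p$ is within $n^{-6}$, in the norm $\|\cdot\|_1$, of a convex combination of $p(L^1),\dots,p(L^B)$.*

*Proof.* Let $z_b(a)=\nu(a)e^{\eta L^b(a)}$. Suppressing $a$ and $b$,
$$\frac{\hat z}{z}=\prod_u(1+\xi_u),\qquad\xi_u=\Big(\frac{\chi_u}{q_u}-1\Big)(1-e^{-\eta y_u}).$$
The $\xi_u$ are independent and centered, so $\mathbb E\hat z=z$. Moreover $|\xi_u|\le\eta\sigma$ and $\sum_u\mathbb E\xi_u^2\le\eta^2\sigma^2$.

Put $s=200\ell$, so that $s\eta\sigma\le1/4$. For $|t|\le s$, Taylor's formula gives $(1+\xi_u)^t\le1+t\xi_u+2s^2\xi_u^2$. Hence $\mathbb E(\hat z/z)^t\le2$.

Call $\hat z_b$ *good* if all its coordinates are within a factor $e^{1/10}$ of those of $z_b$. By Markov's inequality with $t=\pm s$, all $B+1$ vectors are good with probability at least $1-n^{-16}$. In that case $t_b\in[1/3,3/4]$ for every $b\ge1$, and $\hat p\ge\hat z_1/(2\hat Z_0)\ge p(L)/3$. This proves (i).

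For (ii), condition on a good $\hat z_0$. The vectors $\hat z_1,\dots,\hat z_B$ remain independent. We have $t_b\hat z_b/\hat Z_b=\hat z_b/(2\hat Z_0)$ whenever $\hat z_b$ is good. By Cauchy–Schwarz and the moment bound with $t=2$, the mean of $t_b\hat z_b/\hat Z_b$ is within $n^{-8}$ of $z_b/(2\hat Z_0)$. This is a nonnegative multiple of $p(L^b)$.

The last term of (2) has expected mass at most $(2/3+n^{-16})^B\le n^{-8}$. By independence, $\mathbb E\hat p$ is thus within $O(Bn^{-8})$ of a nonnegative combination of the $p(L^b)$. Normalizing this combination at most doubles the distance. ∎

### C.3 Proof of Regret Upper Bounds in Section 4

#### C.3.1 Proof of Theorem 1

Fix a comparator arm and a part. Let $V^*$ be the total reward of that arm on the segments of the part. By Lemma 1 and the bound on the number of parts, it suffices to show that the policy earns at least $V^*-O(\ell^8\Gamma)$ on these segments.

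**Case $d\ge K$.** Let $R(t,x)$ be $V^*$ minus the expected total reward of the recommendations of expert $(t,x)$.

*Step 1: one expert.* Fix $(t,x)$ with $t\ge1$. Condition on all seeds of layers below $t$ and on the bits $s^t_u$. The recommendations of the parents depend only on seeds of layers below $t$, so $g$ and $\bar g$ are now fixed. The indicators $\chi^b_u$ remain independent.

By Lemma 2 and $d\ge K$, the coefficients of the gains in $L_v$ are at most $4d/K$. Their squares sum to at most
$$d+4\ell^2d^2/K\le5\ell^2d^2/K.$$
Lemma 4 therefore applies with $\sigma=O(\ell^2d/\theta)$, provided $C_0$ is large. The conditional expected reward of the recommendation at $v$ is at least $\langle p(L_v),\bar g_v\rangle-n^{-6}$.

Now remove the conditioning. The values $\theta$ sum to at most $1/2$ over all layers, so $\pi:=\mathbb Ef_v^t\ge1/2$. Recommendations at $v$ do not use the ownership coins at $v$. Hence $(f^t_v,s^t_v)$ is independent of $(L_v,\bar g_v)$, and
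$$\mathbb E\langle p(L_v),g_v\rangle=\frac\pi2\,\mathbb E\langle p(L_v),\bar g_v\rangle,\qquad\mathbb Eg_v(s)=\frac\pi2\,\mathbb E\bar g_v(s).$$
Apply (6) to each pull, telescope within segments, and apply (5). For $s\in\{0,1\}$ this gives
$$R(t,x)\le R(\text{parent }s)+\frac{4D}\eta\log\frac1{\nu(s)}+8\eta md^2+1.$$
We have $D/\eta=O(\ell^4\Gamma/\theta)$, $\log(1/\nu(0))\le2\theta$ and $\log(1/\nu(1))=O(\ell)$. Therefore
$$R(t,x)\le R(\text{parent }0)+O(\ell^4\Gamma),\tag{7}$$
$$R(t,x)\le R(\text{parent }1)+O(\ell^5\Gamma/\theta).\tag{8}$$

*Step 2: all experts.* Let $x^*$ index the comparator in layer $0$. There are at most $\ell^2$ layers, so (7) gives $R(t,x^*)\le O(\ell^6\Gamma)$ for every $t$.

Within one group, every index is joined to $x^*$ by a path of $\kappa$ parent links. By (7) and (8), every expert in the last layer of a group with parameter $\theta$ satisfies $R\le O(\ell^6\Gamma/\theta)$. By (7), this bound persists throughout the next group, whose parameter is $2\theta$.

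*Step 3: the played arms.* A pull owned by layer $t$ follows a uniformly random expert of layer $t-1$. Ownership and the choice of expert are independent of the recommendations at that pull.

By Step 2, each layer outside the first group therefore contributes at most $O(\ell^6\Gamma)$ to the regret. Each layer in the first group contributes at most $\theta n\le1$. Unowned pulls contribute at most $O(\ell^7\Gamma)$, since the last group has $\theta=1/(4\ell)$. The total is $O(\ell^8\Gamma)$.

**Case $d<K$.** Tier $0$ contributes at most $\theta_0n\le1$. For $i\ge1$, let $\mathcal G_i$ be generated by the seeds of tiers below $i-1$ and the colors of tier $i-1$. It determines $\hat p^{i-1}$, $\mathcal A^i$, $Q^i$, $L^i$ and all $L^{i,b}$.

*Step 1: the sampler applies.* Fix $i,a,b$. Let $e_X$ be the exit value in (1) for the scalar gains $g^b_u(a)-r_u(a)$. These gains are independent, centered and of size $O(\ell)$. Their coefficients in $e_X$ are deterministic, with squares summing to at most
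$$d+4\ell^2d^2/K\le5\ell^2d.$$
Put $\varepsilon=C\ell^{5/2}\sqrt d$, for a large constant $C$ independent of $C_0$. By Hoeffding's inequality, there is an event $\mathcal H_i\in\mathcal G_i$, of probability at least $1-n^{-6}$, on which $|e_X|\le\varepsilon/2$ for all $X,a,b$.

The active sets depend on these same gains, so we treat resets pathwise. Let $\delta_X=L^{i,b,+}_X(a)-L^{i,+}_X(a)$. Then
$$\delta_X-e_X=\begin{cases}\sum_YH(X,Y)(\delta_Y-e_Y),&a\in\mathcal A^i_X,\\-e_X,&a\notin\mathcal A_X^i.\end{cases}$$
Induction along the order gives $|\delta_X-e_X|\le\max_Y|e_Y|$. Thus, on $\mathcal H_i$,
$$\|L^{i,b}_X-L^i_X\|_\infty\le\varepsilon\le1/(10\eta_i).\tag{9}$$

Unrolling (3) writes $L_X^{i,b}(a)$ as a known constant plus a linear combination of the $g_u^b(a)$. The coefficient of $u\in Y$ lies in $[0,G(X,Y)]$, and it vanishes unless $a\in\mathcal A^i_Y$. When $a\in\mathcal A^i_Y$,
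$$q_u(a)=\theta_{i-1}\hat p_Y^{i-1}(a)/2\ge\theta_{i-1}/(200K).$$
Given $\mathcal G_i$, the sets $J_b$ are disjoint and the indicators are independent across pulls. By Lemma 2, Lemma 4 applies on $\mathcal H_i$ with $L=L^i_X$ and $\sigma=O(\ell^2d/\theta_{i-1})$.

Let $\mathcal E$ be the event that every $\mathcal H_i$ holds and that Lemma 4(i) holds for all tiers and segments. Then $\mathbb P(\mathcal E)\ge1-n^{-4}$.

*Step 2: resets are optimistic.* Work on $\mathcal E$, and let $h^i_X=\max_aL_X^i(a)$. For $i\ge2$, Lemma 4(i) gives
$$h_X^{i-1}-1.2/\eta_{i-1}\le Q^i_X\le h_X^{i-1}-0.8/\eta_{i-1}.\tag{10}$$
We claim that $L_X^{i,+}\ge L_X^{i-1,+}$. Use induction on $i$, and for each $i$ use induction along the order. The hypothesis gives $L^i_X\ge L_X^{i-1}$, which settles the arms in $\mathcal A^i_X$.

If $a\in\mathcal A_X^{i-1}\setminus\mathcal A^i_X$, then
$$e^{\eta_{i-1}(L^{i-1}_X(a)-h_X^{i-1})}\le K\,p(L^{i-1}_X)(a)\le3K\hat p_X^{i-1}(a)<e^{-3}.$$
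Hence $L_X^{i-1,+}(a)\le h_X^{i-1}-3/\eta_{i-1}+d\le Q^i_X$.

If $a\notin\mathcal A_X^{i-1}$, then $i\ge3$, and the claim for $i-1$ gives $h_X^{i-2}\le h_X^{i-1}$. By (10),
$$Q_X^{i-1}\le h^{i-1}_X-0.8\rho/\eta_{i-1}\le Q_X^i.$$
This proves the claim. In particular $L^{i,+}\ge L^{1,+}$, and $L^{1,+}$ solves (1) with $g=r$.

*Step 3: the potential.* Fix $i\ge1$, and write $\eta=\eta_i$ and $p_X=p(L_X^i)$. Tier $1$ has no resets. For $i\ge2$, Step 2 gives $Q^i_X\le h^i_X-8\ell/\eta$ on $\mathcal E$. Therefore
$$F(L^{i,+}_X)\le F(L^i_X+r_X)+Ke^{-8\ell}/\eta.$$
Since $1/\eta\le n^3$, the last terms sum to at most one over all segments. Lemma 3 now yields
$$\mathbb E\sum_X\big(\langle p_X,r_X\rangle+\eta\operatorname{Var}_{p_X}(r_X)\big)\ge V^*-\frac{D\log K}\eta-2.\tag{11}$$
Here we used that the sum is nonnegative off $\mathcal E$ and that $V^*\le n$.

*Step 4: duels earn the variance term.* Condition on $\hat p=\hat p_X^i$, which is independent of the seeds in $X$, and on the dueling pair $a,a'$. Put $\Delta_u=r_u(a)-r_u(a')$. Then $\mathbb E\Sigma_v=\sum_{u\in X,u\prec v}\Delta_u$, and whether $v$ duels is independent of $\Sigma_v$. The expected reward of the duels in $X$ is therefore
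$$\frac{\pi_i\theta_i}2\Big(\frac{r_X(a)+r_X(a')}2+12\eta\sum_{u,v\in X,\ u\prec v}\Delta_u\Delta_v\Big).$$
The double sum is at least $\frac12\big((r_X(a)-r_X(a'))^2-d\big)$. Average over the pair and add the probes. The expected reward of tier $i$ on $X$ is at least
$$\pi_i\theta_i\,\mathbb E\big[\langle\hat p,r_X\rangle+6\eta\operatorname{Var}_{\hat p}(r_X)-3\eta d\big].\tag{12}$$

On $\mathcal E$ we have $\hat p\ge p_X/3$. A variance is the least mean square deviation from a constant, so
$$6\operatorname{Var}_{\hat p}(r_X)\ge2\operatorname{Var}_{p_X}(r_X).$$
On $\mathcal H_i$, Lemma 4(ii) and (9) place $\mathbb E[\hat p\mid\mathcal G_i]$ within $n^{-6}$ of a distribution $\bar p$ with $|\bar p/p_X-1|\le3\eta\varepsilon$. Centering $r_X$ gives
$$\langle\bar p-p_X,r_X\rangle\ge-3\eta\varepsilon\sqrt{\operatorname{Var}_{p_X}(r_X)}\ge-\eta\operatorname{Var}_{p_X}(r_X)-3\eta\varepsilon^2.$$
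The failure events and the errors $n^{-6}$ cost $O(1)$ in total. Summing (12) and using (11), tier $i$ earns at least
$$\pi_i\theta_i\Big(V^*-\frac{D\log K}{\eta_i}-3\eta_i(d+\varepsilon^2)|\mathcal X|-O(1)\Big).$$
Since $\theta_i/\eta_i=\rho\Lambda d$, this is at least $\pi_i\theta_iV^*-O(\ell^6\Gamma)$. The shares $\pi_i\theta_i$ sum to one and $I\le\ell$, so the regret is $O(\ell^7\Gamma)$. ∎

#### C.3.2 Proof of Theorem 2

Let $\mu$ be the vector of means. Fix $v$ and $a$, and list the predecessors of $v$ in an order compatible with $\prec$. The variables
$$\mathbf 1\{a\in\mathcal A_u\}\big(|\mathcal A_u|\,\mathbf 1\{a_u=a\}\,r_u(a)-\mu(a)\big)$$
are martingale differences. They are bounded by $K$ and have conditional variances at most $K$. By Freedman's (1975) inequality, their sum is $O(\sqrt{Kn_v\ell}+K\ell)$ in absolute value, for all $v$ and $a$, with probability at least $1-1/n$.

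On this event every computed estimate has error at most $C_0\sqrt{K\ell/n_v}$. By induction the best arm is never discarded, and pull $v$ plays an arm with gap $O(\sqrt\ell\min\{1,\sqrt{K/n_v}\})$.

There are $U_K\le\Gamma_{\rm sto}$ pulls with $n_v<K$. The pulls with $2^jK\le n_v<2^{j+1}K$ contribute at most $2^{-j/2}U_{2^{j+1}K}\le\sqrt2\,\Gamma_{\rm sto}$ to $\sum_v\sqrt{K/n_v}$. Summing over at most $\ell$ values of $j$ completes the proof. ∎

### C.4 Proof of Regret Lower Bounds in Section 5

#### C.4.1 Proof of Theorem 3

Let $S$ attain $A_k$. Partition it into $S_1,\dots,S_k$ according to the length of the longest chain in $S$ ending at each pull. Give zero rewards outside $S$. On $S_j$, give arm $1$ the reward $\beta_j$ and all other arms the reward $1-\beta_j$, where the $\beta_j$ are independent fair bits.

No pull of $S_j$ has a predecessor in $S_j$, so its arm is independent of $\beta_j$. Every policy thus earns $|S|/2$ in expectation. Khintchine's inequality states that $\mathbb E|\sum_j\pm c_j|\ge(\sum_jc_j^2/2)^{1/2}$ for independent fair signs. Together with Cauchy–Schwarz, it shows that the best arm earns at least $|S|/2+|S|/\sqrt{8k}$ in expectation. Hence $R^*\ge A_k/\sqrt{8k}$.

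Next let $k\ge K$, let $S$ attain $W_k$, and put $\Delta=\frac16\sqrt{K/k}$. Under $\mathbb P_0$, all rewards are independent fair bits. Under $\mathbb P_a$, the mean of arm $a$ is raised to $1/2+\Delta$ on $S$.

For $v\in S$, the chain rule bounds the divergence from $\mathbb P_0$ to $\mathbb P_a$ of the information available at $v$ by
$$4\Delta^2\sum_{u\in S,\,u\prec v}\mathbb P_0(a_u=a).$$
The average of this bound over $a$ is at most $4\Delta^2k/K$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_a\mathbb P_a(a_v=a)\le\frac1K+\sqrt{2\Delta^2k/K}\le\frac34.$$
For some $a$, the expected regret is therefore at least $\Delta|S|/4=W_k\sqrt{K/k}/24$.

For stochastic rewards, let $S$ consist of the $U_k$ pulls with fewer than $k$ predecessors. This set contains all predecessors of its members. Raising the mean of arm $a$ at *every* pull therefore leaves the calculation on $S$ unchanged, and the other pulls have nonnegative pseudo-regret. ∎

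#### C.4.2 Proof of Theorem 4

Let $s=\lfloor(n/5)^{1/3}\rfloor$. Run the policy on a chain of $s^3$ pulls with constant rewards $(1/2,0)$. Here $\Gamma=O(s^{3/2})$. If arm $2$ is played at least $s^2/4$ times in expectation, the regret is $\Omega(\sqrt s\,\Gamma)$.

Otherwise, cut the chain into $s^2$ blocks of length $s$. In some block, the probability that arm $2$ is played at all is at most $1/4$. Keep the chain before this block, and let it fork into $4s^2$ branches of length $s$ with rewards $(1/2,1)$.

By locality, each branch behaves as that block did until it first plays arm $2$. The regret against arm $2$ is thus at least
$$4s^2\cdot\frac34\cdot\frac s2-\frac{s^3}2=s^3.$$
The new system has at most $n$ pulls, and
$$A_k,\,W_k\le\min\{k,s^3\}+4s^2\min\{k,s\}.$$
Hence $\Gamma=O(s^{5/2})$, and the regret is again $\Omega(\sqrt s\,\Gamma)$. ∎

### C.5 Proof of the Corollaries in Section 6

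*Proof of Corollary 5.* Reversal preserves $A_k$. Suppose every member of a set $S$ has fewer than $k$ successors in $S$. Then $S$ has fewer than $k|S|$ comparable pairs, so at least half of its members have fewer than $2k$ predecessors in $S$. Thus $W_k(P^{\rm op})\le2W_{2k}(P)$, and reversal changes $\Gamma$ by a factor of at most $2\sqrt2$. Apply Theorems 1 and 3. ∎

*Proof of Corollary 6.* The unblocked agents of one seat form a chain, so
$$A_k\le M\min\{k,T\}+\sum_{j\in\mathcal C}\min\{k,\tau_j\}.$$
Let $S$ attain $W_k$. Agent $j$ has at most $\min\{k,\tau_j\}$ pulls in $S$. Let $t$ be the latest arrival round of an unblocked agent with a pull in $S$, if there is one. That agent hears from all unblocked agents who left before $t$, so together they have fewer than $k$ pulls in $S$. Every other unblocked agent meeting $S$ is present at $t$. Hence
$$W_k\le\min\{k,MT\}+\max_t\sum_{j\text{ present at }t}\min\{k,\tau_j\}+\sum_{j\in\mathcal C}\min\{k,\tau_j\}.$$
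We have $\min\{k,\tau\}/\sqrt k\le\phi(\tau)$ for all $k$, and $\min\{k,\tau\}\sqrt{K/k}\le\phi(\tau)$ for $k\ge K$. This gives the upper bound on $\Gamma$.

Conversely, $A_T=W_{MT}=MT$ gives the first two terms. Any family of mutually incomparable agents satisfies $W_k\ge\sum_j\min\{k,\tau_j\}$. Grouping their lifetimes dyadically gives $\sum_j\phi(\tau_j)=O(\ell\Gamma)$. The agents present in one round form such a family. So do the agents who cannot read, and so do those who cannot post. Apply Theorems 1 and 3. ∎
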